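\documentclass[manuscript, nonacm]{acmart}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nall}{N'_{SG}}

\begin{document}

\title{Skip-Gram Repulsion as Dimension Regularization:\\A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Skip-gram graph embeddings balance an attraction between similar nodes against a repulsion between dissimilar ones. Liu, Seshadri, Eliassi-Rad, and Ugander showed that, near collapse, the repulsion can be replaced by a penalty on the means of the embedding dimensions. We prove their theorem with one termwise comparison of two sums. If the smallest dot product between embeddings is $\cC \ge 0$, then at every node the gradients of the all-to-all repulsion and of the penalty agree up to relative error $1/(1+e^{\cC})$. The constant is optimal. The proof needs no auxiliary lemma, no bound on the embedding norms, and no relation between the number of nodes and the dimension. We also give elementary proofs of the two results that accompany the theorem: positive pairs contribute negligibly to repulsion in sparse graphs, and attraction alone causes collapse on a connected graph from a small generic initialization.
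\end{abstract}

\maketitle

\section{Introduction}

A graph embedding assigns a vector to each node, so that large dot products indicate similar nodes. Attraction alone can make every dot product large, a failure known as \emph{collapse}. Algorithms such as LINE~\cite{tang} and node2vec~\cite{grover} therefore also repel dissimilar nodes. A sparse graph has quadratically many dissimilar pairs, so in practice the repulsion is estimated by skip-gram negative sampling (SGNS)~\cite{mikolov}.

Liu et al.~\cite{liu} found a cheaper substitute. They measure collapse by the \emph{constriction}, the smallest dot product between embeddings. Their main theorem states that, as the constriction grows, the difference vanishes between gradient descent on the all-to-all skip-gram repulsion and gradient descent on a regularizer that centers each dimension. Their proof starts with a lemma on exponential tails, splits the error into the contributions of individual embeddings, and bounds each contribution using the largest embedding norm.

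In this paper, we show that none of these steps is needed. The squared error is a weighted sum of the dot products between embeddings. The squared gradient of the regularizer is the same sum without weights. Near collapse the dot products are nonnegative and the weights are small, and the theorem follows.

Our contributions are these:
\begin{enumerate}
\item In Section~\ref{sec:main}, we prove the main theorem by a single inequality, which gives the optimal error bound at every node. We then extend it to the repulsion over dissimilar pairs only, and to any number of gradient steps.
\item In Section~\ref{sec:collapse}, we prove the accompanying collapse result without appealing to implicit regularization. We also show that attraction sends the constriction to infinity, so the limit in the main theorem does occur. Section~\ref{sec:main} does not depend on these results.
\end{enumerate}

\section{Related Works}

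We review earlier work on centering and on training from small initializations, and identify the ideas that we borrow.

\subsection{Repulsion and Centering}

In self-supervised learning, Garrido et al.~\cite{garrido} relate contrast between samples to contrast between dimensions for squared losses. Zhang et al.~\cite{zhang} isolate a centering component in the InfoNCE gradient, and Jha et al.~\cite{jha} argue that many methods avoid collapse by keeping the mean representation small. For the skip-gram loss, the theorem, the regularizer, and the notion of constriction are all due to Liu et al.~\cite{liu}. The proof in their Appendix~A.4 is the only earlier one that we know. We begin from the same gradient formulas and replace the estimates that follow them.

\subsection{Gradient Descent from Small Initializations}

To show that embeddings align under attraction, Liu et al.\ invoke the principle that gradient descent on a matrix factorization finds a solution of minimum nuclear norm. Gunasekar et al.~\cite{gunasekar} proved this in a special case and conjectured it in general. Li, Luo, and Lyu~\cite{li} refuted the general conjecture. We instead compare gradient descent near the origin with power iteration. This is an established technique, used for matrix factorization in~\cite{li,stoger} and for DeepWalk by Harker and Bhaskara~\cite{harker}. The two-phase plan of our collapse proof, and its second phase, come from~\cite{liu}.

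\section{From Constriction to Dimension Regularization}

In this section, we state all of our results and prove the main one. The remaining proofs are in Appendix~\ref{sec:proofs}. Table~\ref{tab:notation} lists our notation.

\begin{table}[h]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n$, $d$ & numbers of nodes and of embedding dimensions\\
$S$, $m$ & similarity matrix in $\{0,1\}^{n\times n}$ and its number of ones\\
$A$ & the symmetrized matrix $(S+S^\top)/2$\\
$X$, $X_i$ & embedding matrix in $\mathbb{R}^{n\times d}$ and its $i$th row, as a column vector\\
$Z$, $z_{ij}$ & Gram matrix $XX^\top$ and its entries $X_i^\top X_j$\\
$\mu$, $\beta$ & mean embedding $\frac1n\sum_i X_i$ and largest squared norm $\max_i\|X_i\|^2$\\
$\sigma(z)$ & the sigmoid $1/(1+e^{-z})$\\
$\nabla_i$ & gradient with respect to $X_i$\\
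$\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ & Euclidean, spectral, and Frobenius norms\\
$\vec 1$, $\mathbf 1$ & all-ones vector and all-ones matrix\\
\bottomrule
\end{tabular}
\end{table}

The skip-gram loss is the sum of an attraction term and a repulsion term,
\[
P_{SG}=-\sum_{i,j}S_{ij}\log\sigma(z_{ij}),
\qquad
N_{SG}=-\sum_{i,j}(1-S_{ij})\log\sigma(-z_{ij}).
\]
As in~\cite{liu}, the all-to-all repulsion and the dimension-mean regularizer are
\[
\Nall=-\sum_{i,j}\log\sigma(-z_{ij}),
\qquad
R=\|X^\top\vec 1\|^2=\sum_{i,j}z_{ij}.
\]
All sums run over ordered pairs, including $i=j$.

\begin{definition}[Constriction~\cite{liu}]
The constriction of $X$ is $\cC=\min_{i,j}z_{ij}$.
\end{definition}

\subsection{Dimension Regularization for Constricted Embeddings}\label{sec:main}

\paragraph{The main theorem.}
The following is a sharp form of the main result of Liu et al., the last proposition in their Section~3.2.

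\begin{proposition}\label{prop:main}
For any $n$ and $d$, if $\cC\ge0$, then every node $i$ satisfies
\begin{equation}\label{eq:main}
\|\nabla_iR-\nabla_i\Nall\|\le\sigma(-\cC)\,\|\nabla_iR\|.
\end{equation}
Thus, as the constriction increases, the gradient steps on $R$ and on $\Nall$ agree up to a relative error that vanishes exponentially.
\end{proposition}

\begin{proof}
Differentiating gives $\nabla_iR=2\sum_jX_j$ and $\nabla_i\Nall=2\sum_j\sigma(z_{ij})X_j$. Since $1-\sigma(z)=\sigma(-z)$ and every dot product is at least $\cC\ge0$,
\[
\|\nabla_iR-\nabla_i\Nall\|^2
=4\sum_{j,k}\sigma(-z_{ij})\,\sigma(-z_{ik})\,z_{jk}
\le4\,\sigma(-\cC)^2\sum_{j,k}z_{jk}
=\sigma(-\cC)^2\,\|\nabla_iR\|^2.\qedhere
\]
\end{proof}

Equality holds when all embeddings coincide. The constant is therefore optimal for every $n$, $d$, and $\cC>0$.

\paragraph{The unnormalized error.}
Liu et al.\ measure the difference without normalizing it. Because $\|\nabla_iR\|\le2n\sqrt\beta$, squaring Eq.~\eqref{eq:main} and summing over nodes gives their form of the conclusion:
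\begin{equation}\label{eq:absolute}
\tfrac14\|\nabla R-\nabla\Nall\|_F^2\le n^3\beta\,\sigma(-\cC)^2\le n^3\beta\,e^{-2\cC}.
\end{equation}
The bound displayed in their proof has $n^2$ in place of $n^3$. That exponent is a slip, caused by bounding the squared norm of a sum by the sum of the squared norms. If all embeddings equal one unit vector, the left side of Eq.~\eqref{eq:absolute} is $n^3/(1+e)^2$, which exceeds $n^2e^{-2}$ for every $n\ge2$. The slip does not affect the rate in $\cC$.

An unnormalized bound must depend on more than $n$ and $\cC$. Take $X_1=(r,0)$ and $X_j=(r,e^{r^2})$ for $j\ge2$. Then $\cC=r^2$ is arbitrarily large, yet the second coordinate of $\nabla_1R-\nabla_1\Nall$ is $2(n-1)\sigma(r^2)\ge n-1$. Moreover, $\beta\ge\cC$, so $\beta$ cannot stay fixed as $\cC\to\infty$. Neither issue affects Eq.~\eqref{eq:main}. Proposition~\ref{prop:limit} below shows that the unnormalized error also tends to zero when the collapse is produced by attraction.

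\paragraph{Removing the positive pairs.}
The loss $N_{SG}$ omits $m$ of the $n^2$ terms of $\Nall$. In a sparse graph, those terms are too few to matter.

\begin{proposition}\label{prop:sparse}
Suppose that $\cC>0$, and let $\delta=\sqrt{m\beta}/(n\|\mu\|)$. Then
\begin{equation}\label{eq:combined}
\|\nabla R-\nabla N_{SG}\|_F\le\bigl(\sigma(-\cC)+\delta\bigr)\|\nabla R\|_F,
\end{equation}
and, if $\delta<1/2$,
\begin{equation}\label{eq:sparse}
\frac{\|\nabla\Nall-\nabla N_{SG}\|_F}{\|\nabla N_{SG}\|_F}\le\frac{2\delta}{1-2\delta}.
\end{equation}
Let $n\to\infty$ with $m=o(n^2)$ and with the embedding norms bounded away from $0$ and $\infty$. If either $d$ is fixed or $\cC$ is bounded away from $0$, then $\delta\to0$.
\end{proposition}

This contains the all-to-all approximation of~\cite{liu}, whose proof also takes sparsity to mean $m=o(n^2)$ and treats $\cC$ as a constant.

\paragraph{Many gradient steps.}
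The errors of successive steps remain small in total, because repulsion shrinks the mean embedding geometrically.

\begin{proposition}\label{prop:steps}
Let $X^{(t)}$ and $Y^{(t)}$ be the iterates of gradient descent on $\Nall$ and on $R$, with the same starting point and the same learning rate $0<\eta\le1/(2n)$. If $X^{(t)}$ has constriction at least $c\ge0$ for all $t<T$, then
\[
\|X^{(T)}-Y^{(T)}\|_F\le e^{-c}\,\|X^{(0)}\|_F.
\]
\end{proposition}

\subsection{Collapse Under Attraction}\label{sec:collapse}

We now show that attraction produces the embeddings to which Proposition~\ref{prop:main} applies. Throughout this subsection, $n\ge2$ and the graph with edges $\{ij:A_{ij}>0\}$ is connected. The Perron--Frobenius theorem~\cite[Section~8.4]{horn} then states that $\rho=\|A\|_2>0$ is a simple eigenvalue of $A$, with a unit eigenvector $v$ whose entries are all positive.

\begin{proposition}\label{prop:collapse}
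For every $a>0$ there is an $\varepsilon_0>0$, depending only on $a$ and $S$, with the following property. Suppose that
\[
0<\|X^{(0)}\|_F\le\varepsilon_0,\qquad
\|v^\top X^{(0)}\|\ge a\,\|X^{(0)}\|_F,\qquad
0<\eta\le1/\rho.
\]
Then, under gradient descent on $P_{SG}$ with learning rate $\eta$, the constriction is positive and strictly increasing from some step onward.
\end{proposition}

The idea is that gradient descent near the origin behaves like power iteration with $I+\eta A$. It therefore brings $X$ close to a rank-one matrix whose rows point in one direction. From then on, each update adds only positive amounts to the dot products.

If $X^{(0)}=\varepsilon U$ and $U$ is drawn from a distribution with a density, then almost surely the second hypothesis holds for some $a>0$ independent of $\varepsilon$. The conclusion then holds as $\varepsilon$ and $\eta$ tend to zero, at any relative rate. Connectivity and genericity are absent from the statement in~\cite{liu}, although its proof uses the former. Neither can be dropped. On a single edge, an initialization with $X_1=-X_2$ stays antipodal. On two disjoint edges with $d=1$, a positive pair of embeddings and a negative pair keep their signs.

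An increasing constriction could still be bounded. The next result excludes this.

\begin{proposition}\label{prop:limit}
Run gradient descent on $P_{SG}$ with any learning rate $\eta>0$. If $\cC>0$ at some step, then $\cC\to\infty$ and $\|\nabla R-\nabla\Nall\|_F\to0$ along the iterates.
\end{proposition}

\section{Discussion}

\paragraph{Non-uniform negative sampling.}
SGNS draws negatives from a probability vector $\vec p$. The expected force that one sample exerts on node $i$ is $-\sum_jp_j\sigma(z_{ij})X_j$. Inserting the nonnegative factor $p_jp_k$ into both sums in the proof of Proposition~\ref{prop:main} shows that, for $\cC\ge0$, this force equals $-X^\top\vec p$ up to relative error $\sigma(-\cC)$. That is the direction in which the weighted regularizer $\|X^\top\vec p\|^2$ suggested in~\cite{liu} moves the embeddings.

\paragraph{Limitations.}
Like the original theorem, our comparison requires nonnegative dot products. It says nothing about embeddings that have already been centered. Our results on trajectories concern full-batch gradient descent, and the threshold $\varepsilon_0$ can be very small on large graphs.

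\section{Conclusion}

When all dot products are nonnegative, shrinking the coefficients in a nonnegative combination of embeddings cannot lengthen it. Applied once, this fact shows that skip-gram repulsion approaches dimension-mean regularization, and it gives the exact worst-case error.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Proposition~\ref{prop:sparse}}

\begin{proof}
The quantity $\|\mu\|^2$ is the average of the $z_{ij}$, so $\|\mu\|^2\ge\cC>0$. Also, $\|\nabla R\|_F=2n^{3/2}\|\mu\|$. We have $\nabla\Nall-\nabla N_{SG}=2BX$, where $B_{ij}=A_{ij}\sigma(z_{ij})$. Since $\|B\|_F\le\|A\|_F\le\sqrt m$,
\[
\|\nabla\Nall-\nabla N_{SG}\|_F\le2\sqrt m\,\sqrt{n\beta}=\delta\,\|\nabla R\|_F.
\]
Proposition~\ref{prop:main} and the triangle inequality now give Eq.~\eqref{eq:combined}. As $\sigma(-\cC)\le\frac12$, it follows that $\|\nabla N_{SG}\|_F\ge(\frac12-\delta)\|\nabla R\|_F$, which gives Eq.~\eqref{eq:sparse}.

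For the limit, it suffices to bound $\|\mu\|$ away from zero. If $\cC$ is bounded away from zero, we have done so already. If instead $d$ is fixed, let $\alpha=\min_i\|X_i\|^2$. Then
\[
\beta n^2\|\mu\|^2=\beta\sum_{i,j}z_{ij}\ge\|Z\|_F^2\ge\frac{(\operatorname{tr}Z)^2}{d}\ge\frac{n^2\alpha^2}{d}.
\]
The first inequality uses $0\le z_{ij}\le\beta$. The second is Cauchy--Schwarz, applied to the at most $d$ nonzero eigenvalues of $Z$. Hence $\|\mu\|^2\ge\alpha^2/(d\beta)$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:steps}}

\begin{proof}
Let $s_t=\sum_jX_j^{(t)}$ and $q=2\eta n\sigma(c)\in(0,1)$. Summing the updates of all nodes gives
\[
s_{t+1}=\sum_j\Bigl(1-2\eta\sum_i\sigma(z_{ij}^{(t)})\Bigr)X_j^{(t)}.
\]
For $t<T$, the coefficients lie in $[0,1-q]$ and the dot products are nonnegative. Expanding the squared norm, as in Proposition~\ref{prop:main}, gives $\|s_{t+1}\|\le(1-q)\|s_t\|$. Next,
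\[
X^{(t+1)}-Y^{(t+1)}=(I-2\eta\mathbf 1)(X^{(t)}-Y^{(t)})+\eta\,(\nabla R-\nabla\Nall)(X^{(t)}).
\]
Here $\|I-2\eta\mathbf 1\|_2\le1$. By Proposition~\ref{prop:main}, the last term has Frobenius norm at most $2\eta\sqrt n\,\sigma(-c)\|s_t\|$. Summing the geometric series yields
\[
\|X^{(T)}-Y^{(T)}\|_F\le\frac{2\eta\sqrt n\,\sigma(-c)\|s_0\|}{q}=e^{-c}\,\frac{\|s_0\|}{\sqrt n}\le e^{-c}\|X^{(0)}\|_F.\qedhere
\]
\end{proof}

\subsection{Proof for Proposition~\ref{prop:collapse}}

\begin{proof}
A gradient step on $P_{SG}$ is
\begin{equation}\label{eq:update}
X^{(t+1)}=(I+\eta W^{(t)})X^{(t)},\qquad W_{ij}=2A_{ij}\,\sigma(-z_{ij}).
\end{equation}
The matrix $W$ is symmetric and $0\le W\le2A$ entrywise, so $\|W\|_2\le2\rho$. Since $\sigma$ is $\frac14$-Lipschitz, $|W_{ij}-A_{ij}|\le|z_{ij}|$. Therefore $\|W-A\|_2\le\|Z\|_F\le\|X\|_F^2$.

\emph{Phase 1: the constriction becomes positive.}
Let $\varepsilon=\|X^{(0)}\|_F$ and $u^\top=v^\top X^{(0)}/\varepsilon$, so that $\|u\|\ge a$. For a number $\tau>0$ chosen below, set $T=\lceil\tau/\eta\rceil$. Then $\tau\le\eta T\le\tau+1/\rho$. For $t\le T$, Eq.~\eqref{eq:update} gives $\|X^{(t)}\|_F\le L\varepsilon$, where $L=e^{2\rho\tau+2}$. Unrolling the updates,
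\[
X^{(T)}=(I+\eta A)^{T}X^{(0)}+\eta\sum_{t<T}(I+\eta A)^{T-1-t}(W^{(t)}-A)X^{(t)}.
\]
Let $\gamma>0$ be the gap between the two largest eigenvalues of $A$. The symmetric matrix $(I+\eta A)/(1+\eta\rho)$ fixes $v$. Because $\eta\rho\le1$, its other eigenvalues lie in $[0,1-\eta\gamma/2]$. Consequently,
\[
\Bigl\|\frac{X^{(T)}}{\varepsilon(1+\eta\rho)^T}-vu^\top\Bigr\|_F
\le e^{-\gamma\tau/2}+(\tau+1/\rho)L^3\varepsilon^2.
\]
Choose first $\tau$ and then $\varepsilon_0$ so that the right side is at most $\frac a3\min_iv_i$ for all $\varepsilon\le\varepsilon_0$. These choices depend only on $a$ and $S$. Row $i$ of the rescaled matrix is then within $v_i\|u\|/3$ of $v_iu$. Its dot product with row $j$ is at least $(1-\frac23-\frac19)v_iv_j\|u\|^2>0$. Thus $\cC>0$ at step $T$.

\emph{Phase 2: the constriction increases.}
By connectivity, every row of $W$ has a positive entry. If all entries of $Z^{(t)}$ are positive, then, entrywise,
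\begin{equation}\label{eq:growth}
Z^{(t+1)}=(I+\eta W^{(t)})Z^{(t)}(I+\eta W^{(t)})\ge Z^{(t)}+\eta W^{(t)}Z^{(t)}>Z^{(t)}.
\end{equation}
Induction from step $T$ completes the proof.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:limit}}

\begin{proof}
Count steps from one at which the constriction is $c>0$, and let $\theta>0$ be the smallest cosine between embeddings at that step. By Eq.~\eqref{eq:growth}, which holds for every $\eta>0$, all dot products increase. In particular, the norms increase and are at least $\sqrt c$.

By Eq.~\eqref{eq:update}, any two later embeddings have the form $X_i=\sum_kb_kX_k^{(0)}$ and $X_j=\sum_lb'_lX_l^{(0)}$ with $b_k,b'_l\ge0$. Hence, at every step,
\begin{equation}\label{eq:angle}
z_{ij}\ge\theta\sum_{k,l}b_kb'_l\,\|X_k^{(0)}\|\,\|X_l^{(0)}\|\ge\theta\,\|X_i\|\,\|X_j\|.
\end{equation}
With $\kappa=1/(\theta\sqrt c)$, this gives $\|X_j\|\le\kappa z_{ij}$, and so
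\begin{equation}\label{eq:force}
\sigma(-z_{ij})\|X_j\|\le\kappa z_{ij}e^{-z_{ij}}\le\kappa e^{-z_{ij}/2}.
\end{equation}
Summing over $j$ shows that $\|\nabla_iR-\nabla_i\Nall\|\le2n\kappa e^{-\cC/2}$. It remains to prove that $\cC\to\infty$. By Eq.~\eqref{eq:angle}, it suffices to show that no embedding stays bounded.

Eq.~\eqref{eq:growth} gives $z_{kk}^{(t+1)}\ge z_{kk}^{(t)}+\eta c\sum_jW_{kj}^{(t)}$. Thus, whenever $X_k$ stays bounded, $\sum_tW_{kj}^{(t)}<\infty$ for every $j$.

Suppose that $X_i$ stays bounded, and choose $j$ with $A_{ij}>0$. We claim that $\sum_tW_{jk}^{(t)}\|X_k^{(t)}\|<\infty$ for every $k$. If $X_k$ stays bounded, this follows from the previous paragraph and the symmetry of $W$. Otherwise, $\theta\|X_k\|\ge2\|X_i\|$ for all large $t$. Eq.~\eqref{eq:angle} then gives $z_{jk}\ge2z_{ij}$, and Eq.~\eqref{eq:force} gives
\[
W_{jk}\|X_k\|\le2\kappa e^{-z_{ij}}\le2\kappa\,W_{ij}/A_{ij},
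\]
where we used $e^{-z}\le2\sigma(-z)$ for $z\ge0$. The right side is summable over $t$, which proves the claim.

The increments of $X_j$ in Eq.~\eqref{eq:update} are therefore absolutely summable, so $X_j$ also stays bounded. But then $z_{ij}$ is bounded and $W_{ij}$ is bounded away from zero. This contradicts $\sum_tW_{ij}^{(t)}<\infty$.
\end{proof}

\end{document}
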